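# Learning with a Planner: Posterior Sampling Is More Scalable than Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some Markov decision processes with exponentially many states have a fast planner. For Markovian bandits it is the Gittins index. Gast, Gaujal and Khun asked whether posterior sampling exploits such a planner better than optimism. We show that in general it does, and we determine by how much.

Consider an episodic problem with $D$ unknown local parameters, played for $K$ episodes. The learner has an exploration policy of coverage $C$ and may call the planner polynomially often. Up to logarithms, the minimax regret is $\sqrt{CDK}$, and a variant of posterior sampling attains it in the worst case with one call per episode. The best regret that an optimistic algorithm can certify, whatever its confidence sets, is $\min\{(CD)^{1/3}K^{2/3},\,D\sqrt{CK}\}$. In its usual form, with no additive slack, optimism has linear regret.

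The gap is purely computational, and a polynomial gap remains for fully described problems unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also prove that the optimistic step of UCRL2 is NP-hard for Markovian bandits with six states per arm.

## 1 Introduction

A structured Markov decision process (MDP) may have exponentially many states but only a few unknown parameters. Its regret can then be small, and the difficulty is to compute the policies to play. Often the only available tool is a *planner*: an algorithm that solves the problem when the parameters are known, and that may fail if the problem is altered in any other way.

Posterior sampling (PSRL [17]) fits this situation, since it only plans in a sampled model. An optimistic algorithm such as UCRL2 [14] must instead dominate the values of all plausible models. Gast, Gaujal and Khun [8] compared the two principles on Markovian bandits and asked whether the first is more scalable. They showed that local indices cannot carry out the optimistic step of UCRL2, and they suspected that no efficient algorithm can. They also found that UCBVI [4] does scale, because the Gittins planner accepts arbitrary reward bonuses.

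This leaves two questions. Can optimism always be repaired when a planner is available? And if sampling is better, is it only because its usual guarantee is Bayesian, hence weaker?

The answer to both is no. The table gives the rates, up to logarithms and capped at $K$. In the last three rows the learner makes polynomially many calls to the planner, and we prove matching lower bounds.

| Learner | Criterion | Rate |
|---|---|---|
| PSRL | Bayesian regret | $\sqrt{DK}$ |
| Optimism, unlimited computation | worst-case certified regret | $\sqrt{DK}$ |
| Best algorithm (a form of posterior sampling) | worst-case regret | $\sqrt{CDK}$ |
| Best optimistic algorithm | worst-case certified regret | $\min\{(CD)^{1/3}K^{2/3},D\sqrt{CK}\}$ |
| Best optimistic algorithm without slack | worst-case regret | $K$ |

The certified regret is the sum of the optimistic values minus the values obtained. It is the quantity that optimistic analyses bound. Thus optimism certifies nothing better than explore-then-commit until $K\approx CD^4$, and it loses a factor $\sqrt D$ afterwards.

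The reason is that a sampler only has to find good policies for typical plausible models. An optimist has to rule out a better policy for every plausible model, and a planner is of little help for that.

**Related Work.** Russo and Van Roy [20] pointed out the computational advantage of posterior sampling. Osband and Van Roy [18] argued that an optimistic algorithm matching its statistical efficiency would probably be intractable. Theorems 2 and 3 prove a version of this claim for structured MDPs. Sharp Bayesian bounds for tabular PSRL are given in [10].

For linear bandits, Dani, Hayes and Kakade [6] observed that exact optimism over an ellipsoid is NP-hard. They replaced the ellipsoid by a polytope with few vertices, at a cost of $\sqrt D$, and our optimistic algorithm adapts this idea. Hardness of one optimization problem does not exclude other confidence sets or relaxations, which Theorem 2 does. Its hidden-direction argument comes from oracle lower bounds for norm maximization [5]. The failures of optimism in [15, 21] are statistical and affect Thompson sampling as well. Certified regret is close to the policy certificates of [7].

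Known worst-case $\sqrt K$ bounds for general structured problems require more than a planner. Algorithms for factored MDPs plan in an enlarged MDP [19, 22], and the reductions of [2, 13, 24] assume monotonicity. Without such assumptions, the best bound we know of is the $K^{2/3}$ of explore-then-commit.

Unmodified Thompson sampling can have regret exponential in the dimension [23], and the classical remedy inflates its noise by a factor $\sqrt D$ [1, 3]. For linear rewards this loss can be avoided, by experimental design based on Gaussian widths [21] or by recent sampling algorithms [25]. These two works are the closest to the linear step of our upper bound, and we claim nothing new for linear bandits. Linearizing after a warm-up of order $\sqrt K$ appears in [16].

## 2 Structured MDPs

### 2.1 Definitions and Main Notations

All unknown randomness comes from $D$ *coins* with biases $\theta\in[0,1]^D$. We call $\theta$ a *model*. An unknown law on $S$ outcomes is represented by a binary tree of $S-1$ coins, so the restriction to two outcomes loses nothing.

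A *policy* is a finite tree that describes one episode. Each internal node either flips one of the coins or makes a random move with known probabilities. Each leaf carries a return in $[0,1]$. Flips are independent and observed, a coin may be flipped repeatedly, and every path has at most $H$ flips. We denote by $c_i$ the number of flips of coin $i$ in an episode.

A *problem* is a finite set $\Pi$ of policies, of any size. The expected return of $\pi$ is $V^\pi(\theta)$, and $V^*(\theta)=\max_{\pi\in\Pi}V^\pi(\theta)$. This framework contains episodic factored MDPs, rested and restless bandits with observed states, and the probing problems of [2].

Throughout, $L=10\log(4DHK)$, and $\tilde O$ hides universal constants and powers of $L$. Functions, products ($\circ$) and inequalities act on vectors coordinatewise.

### 2.2 Planners and Exploration Policies

A *planner* maps each model $\theta'$ to a policy $\pi\in\Pi$ and a number $v$ such that
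$$V^*(\theta')\le v\le V^\pi(\theta')+1/K.$$
The planners in our lower bounds are exact.

A policy $\mu\in\Pi$ has *coverage* $C\ge1$ if, under the true model,
$$\mathbb E^\pi[c_i\wedge s]\le C\,\mathbb E^\mu[c_i\wedge s]\qquad\text{for all }\pi\in\Pi,\ i\in[D],\ s\in\mathbb N. \tag{1}$$
Its return may be arbitrarily poor. For instance, if an episode can be spent flipping any chosen coin $H$ times, then choosing this coin uniformly gives $C\le D$.

Consider a Markovian bandit with $n$ arms, $S$ states per arm, Bernoulli rewards and discount factor $\beta$. Here $D=nS^2$. Take as return the last reward of the geometric episode, whose mean is $1-\beta$ times the discounted value. If episodes are cut after $\lceil\log K/(1-\beta)\rceil$ steps, the Gittins policy [9] and its value form a planner. Choosing an arm uniformly and keeping it for the whole episode has coverage $n$.

## 3 Online Learning and Episodic Regret

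A *planner-based* algorithm knows $D,H,K,C$ and a policy $\mu$ of coverage $C$. It may call the planner on any models, and it receives a full description of each returned policy. In episode $k$ it plays a policy $\pi_k$, which is $\mu$ or one of the returned policies. Its regret is
$$\mathrm{Reg}=\sum_{k=1}^K\big(V^*(\theta)-V^{\pi_k}(\theta)\big).$$

The algorithm is *optimistic* if there are sets $\mathbb M_k$ and numbers $U_k$, determined by its observations, planner answers and random bits before episode $k$ is played, with the following property. For every problem and model satisfying (1), with probability at least $3/4$,
$$\theta\in\mathbb M_k\quad\text{and}\quad U_k\ge\sup_{\theta'\in\mathbb M_k}V^*(\theta')\qquad\text{for all }k\le K. \tag{2}$$
This relaxes the requirement studied in [8, Theorem 3]. The sets $\mathbb M_k$ can have any shape and need not be computed. They cannot be defined through planner answers that the learner has not seen. In particular, a randomized bound that is valid only at the true model does not count as optimism here.

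The *certified regret* is
$$\mathrm{Cert}=\sum_{k=1}^K\big(U_k-V^{\pi_k}(\theta)\big)^+ .$$
Under (2), it is at least $\mathrm{Reg}$.

A policy that flips no coin has a known value. We say that the algorithm has *slack* $\eta$ if $U_k\le V^{\pi_k}+\eta$ whenever $\pi_k$ is such a policy. The slack is zero if $U_k$ is the value of $\pi_k$ under modified biases, or with bonuses attached to its flips. These are the two usual constructions.

## 4 Learning Algorithms

We parametrize coins by angles, $\theta_i=\sin^2\phi_i$ with $\phi_i\in[0,\pi/2]$. For any $\psi\in\mathbb R^D$, write $V^\pi[\psi]=V^\pi(\sin^2\psi)$. The *empirical angle* of $N$ flips is $\arcsin\sqrt{\text{frequency of heads}}$, and is $0$ if $N=0$. Its confidence radius is
$$r(N)=\sqrt{2L/(N+1)}.$$

### 4.1 Anchored-PSRL

Under the Jeffreys prior, the posterior of an angle is approximately Gaussian with variance $1/(4N)$. Anchored-PSRL samples from such a Gaussian, widened by a logarithmic factor. The variance is updated continually, but the mean is held fixed during phases of doubling length and is estimated on separate data.

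To limit the influence of any single episode, the variance uses *robust counts*. If coin $i$ was flipped $c_{1,i},c_{2,i},\dots$ times in a list of episodes, its robust count is
$$N_i=\max\Big\{s\in\{0,1,\dots\}:\ \sum_k(c_{k,i}\wedge s)\ge3Ls\Big\}.$$

> **Algorithm 1: Anchored-PSRL with parameter $m$.**
> A *round* plays one policy in two consecutive episodes. The vector $N$ holds the robust counts of the first plays of the current phase.
>
> For phases $j=0,1,2,\dots$, until $K$ episodes have been played:
> 1. Play $m$ rounds with $\mu$.
> 2. If $j\ge1$, play $2^j$ *sampling rounds*. In each, draw $Z\sim\mathcal N(0,I_D)$ and use the planner's policy for the angles $\hat\phi_j+11\,r(N)\circ Z$.
> 3. Let $\hat\phi_{j+1,i}$ be the empirical angle of the first $N_i$ flips of coin $i$ in the second plays of this phase. Use $0$ if there are too few flips.

### 4.2 Hadamard-OFU

Let $\bar N_k$ and $\hat\phi_k$ be the ordinary counts and empirical angles before episode $k$, and let $r_k=r(\bar N_k)$. The standard confidence box is
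$$\mathbb B_k=\{\sin^2(\hat\phi_k+u):|u|\le r_k\}. \tag{3}$$

Hadamard-OFU first plays $\mu$ for $m$ episodes, with $U_k=1$. Take a Hadamard matrix of order between $D$ and $2D-1$, and keep $D$ of its columns. In each later episode, the algorithm calls the planner at
$$\hat\phi_k\pm\sqrt D\,h\circ r_k\qquad\text{for every row }h.$$
It plays the returned policy with the largest value $v$, and sets $U_k=\min\{1,v+46\varepsilon_1\}$, where $\varepsilon_1=64L^2CD^2/m$.

Its *greedy variant* calls the planner only at $\hat\phi_k$. It sets $U_k=\min\{1,v+48\sqrt{\varepsilon_2}\}$, where $\varepsilon_2=64L^2CD/m$.

## 5 Regret Analysis

### 5.1 Upper Bounds on Regret

**Theorem 1.** *Consider any problem, planner and model satisfying (1).*

*(a) Anchored-PSRL with $m=\lceil\sqrt{CDK}\rceil$ makes at most one call per episode, and*
$$\mathbb E[\mathrm{Reg}]=\tilde O\big(\sqrt{CDK}\big).$$

*(b) Hadamard-OFU with $m=\lceil D\sqrt{CK}\rceil$ is optimistic for the sets $\mathbb B_k$, makes fewer than $4D$ calls per episode, and*
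$$\mathbb E[\mathrm{Cert}]=\tilde O\big(D\sqrt{CK}\big).$$
*Its greedy variant with $m=\lceil(CD)^{1/3}K^{2/3}\rceil$ is optimistic and has $\mathbb E[\mathrm{Cert}]=\tilde O((CD)^{1/3}K^{2/3})$.*

The proof is in Appendix A. The bounds have no lower-order term, they do not involve the number of states or policies, and $H$ appears only inside logarithms. Part (a) holds for each fixed model, so the comparison does not favor sampling through a weaker criterion.

For reference, Appendix A.4 derives the first two rows of the table by standard arguments.

**Sketch of proof.** After $m$ exploration episodes, the values of all policies are affine on the confidence box up to an error $\tilde O(CD/m)$. This is the square of the error of explore-then-commit.

In the affine approximation, let $f(u)$ be the apparent gain over the optimal policy when the angles are shifted by $u$. This function is convex. Because the counts grow where the sampled policies go, the sampling noise has a small average gain. The next anchor has an error that is smaller than this noise in the convex order, so its gain is small too. The gains then telescope over the phases.

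Hadamard-OFU must dominate an affine function on the entire box. It does so by enlarging the box by $\sqrt D$, which multiplies the approximation error by $D$.

### 5.2 Minimax Lower Bounds

**Theorem 2.** *There is a universal $c_0>0$ such that the following holds. Let $D\ge256$ and $C,K,T\ge1$, and assume that*
$$\kappa:=\frac{D}{8\log(10T)}\ge4 .$$
*Consider a planner-based algorithm that makes at most $T$ calls in total. Each bound below holds for some problem and model with $D$ coins, $H=2$ and coverage $C$.*

*(a) For any algorithm,*
$$\mathbb E[\mathrm{Reg}]\ge c_0\min\{K,\sqrt{CDK}\}.$$

*(b) For an optimistic algorithm,*
$$\mathbb E[\mathrm{Cert}]\ge c_0\min\{K,\ (CD)^{1/3}K^{2/3},\ \sqrt{\kappa CDK}\}.$$

*(c) For an optimistic algorithm with slack $\eta\in(0,1/128]$,*
$$\mathbb E[\mathrm{Reg}]\ge c_0\min\{K,\ CD/\eta^2,\ \kappa CD/\eta\}.$$
*In particular, zero slack forces $\mathbb E[\mathrm{Reg}]\ge c_0K$.*

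The proof is in Appendix B. For polynomial $T$, the quantity $\kappa$ equals $D$ up to a logarithm, so every bound of Theorem 1 is tight in its range. Part (a) with $C\ge K$ also shows that an assumption such as (1) is necessary.

## 6 Scalability for Fully Described Problems

A learner that can read the whole description of a problem might use more than its planner. We now show that this does not rescue optimism in general.

### 6.1 No Polynomial-Time Optimistic Algorithm Matches Sampling

**Theorem 3.** *There is a class of explicitly described problems, with $H=2$, $C=1$ and an exact polynomial-time planner, that has the following property. Consider any polynomial-time algorithm that receives the description, may play any policy, and satisfies (2) with $\mathbb M_k\supseteq\mathbb B_k$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there are no constants $a,\epsilon>0$ for which it has either of these guarantees on the whole class:*

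*(a) $\mathbb E[\mathrm{Cert}]\le D^{3/4-\epsilon}\sqrt K\log^a(DK)+D^a$;*

*(b) zero slack and $\mathbb E[\mathrm{Reg}]\le D^aK^{1-\epsilon}$.*

On the same class, Anchored-PSRL runs in polynomial time and has regret $\tilde O(\sqrt{DK})$. The proof is in Appendix C. There, planning amounts to list decoding, while optimism requires refuting a formula.

### 6.2 Exact Optimism Is NP-Hard for Markovian Bandits

The algorithm MB-UCRL2 of [8] computes a policy in $\arg\max_\pi\max_{M'\in\mathbb M}V^\pi_{M'}(\rho)$. Here $\rho$ is the initial distribution. The set $\mathbb M$ is given by an interval for each mean reward and an $\ell_1$ ball for each row of each arm's transition matrix.

**Theorem 4.** *Given $\mathbb M$ and $\rho$, computing such a policy is NP-hard. This holds with $\beta=1/2$, six states per arm, known rewards, one uncertain row per arm, and $\rho$ given as a list.*

The proof is in Appendix D. Markovian bandits themselves avoid the separation of Theorem 2, since their planner accepts reward bonuses.

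## 7 Conclusion

Given a planner and an exploration policy, a form of posterior sampling attains the best possible worst-case regret. Optimism based on confidence sets does not, and its loss in certified regret is $\sqrt D$ for large $K$, up to logarithms.

Our hard problems are constructed for the purpose, and it would be interesting to find the same gap in a classical model. For fully described problems we prove a gap of only $D^{1/4-\epsilon}$. The exponent comes from the code used in Appendix C.

---

Appendices A to D prove Theorems 1 to 4, in that order.

## A Proof of Theorem 1

Section A.1 collects the lemmas shared by the algorithms. Sections A.2 and A.3 prove parts (a) and (b).

### A.1 Technical Lemmas

Fix the true angles $\phi$. For $u\in\mathbb R^D$, define, under the true model,
$$\mathcal E^\pi(u)=\mathbb E^\pi\Big[1\wedge\sum_ic_iu_i^2\Big].$$

**Lemma 1 (local linearity).** *For every policy $\pi$ and $b\in\mathbb R_+^D$, there is a vector $g$ such that, for all $|u|\le b$,*
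$$\big|V^\pi[\phi+u]-V^\pi[\phi]-\langle g,u\rangle\big|\le23\,\mathcal E^\pi(b),\qquad|\langle g,u\rangle|\le\sqrt{\mathcal E^\pi(u)}.$$
*Moreover $g_i=G_i\sin2\phi_i$, where $\sum_i|G_i|\le H$ and $\sum_i|G_i|b_i^2\le\mathcal E^\pi(b)$.*

Taking $b=|u|$ gives, for every $u$,
$$|V^\pi[\phi+u]-V^\pi[\phi]|\le24\sqrt{\mathcal E^\pi(u)}. \tag{4}$$

*Proof.* Charge $b_i^2$ for each flip of coin $i$. Cut the tree just before any flip that would bring the total charge above $1$, and give return $0$ to the new leaves. Let $R$ be the return in the cut tree. Let $Y$ be $1$ at the new leaves and the total charge at the others.

Write $\mathbb E_t$ for expectation in the cut tree under the angles $\phi+tu$, and set $v(t)=\mathbb E_tR$ and $y(t)=\mathbb E_tY$. Both functions are smooth. We have $y(0)=\mathcal E^\pi(b)$ and
$$0\le V^\pi[\phi+tu]-v(t)\le y(t). \tag{5}$$

For all but finitely many $t\in[0,1]$, no coin with $u_i\ne0$ has bias $0$ or $1$. For such $t$, the probability $p$ of a leaf satisfies $p'=p\Sigma$ and $p''=p(\Sigma^2+\Sigma')$. Here $\Sigma$ is a sum over the flips of these coins along the path. A head contributes $2u_i\cot(\phi_i+tu_i)$ and a tail contributes $-2u_i\tan(\phi_i+tu_i)$.

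Each term has conditional mean $0$ and conditional variance $4u_i^2$. Its derivative is negative, with conditional mean $-4u_i^2$. Therefore
$$\mathbb E_t\Sigma^2=\mathbb E_t|\Sigma'|=I(t):=4\,\mathbb E_t\sum_{\text{flips}}u_i^2\le4y(t).$$
It follows that
$$y'=\mathbb E_t[Y\Sigma]\le2y,\qquad|v''|\le I,\qquad|v'|=\big|\mathbb E_t[(R-\tfrac12)\Sigma]\big|\le\tfrac12\sqrt I .$$
By continuity, these bounds on $y'$, $v''$ and $v'$ hold for every $t$. In particular $y(t)\le e^2\mathcal E^\pi(b)$.

Let $g$ be the gradient at $\phi$ of the value of the cut tree, so that $v'(0)=\langle g,u\rangle$. Taylor's formula and (5) bound the linearization error by $3e^2\mathcal E^\pi(b)\le23\,\mathcal E^\pi(b)$. The second inequality follows from $I(0)\le4\mathcal E^\pi(u)$.

Finally, let $G_i$ be the derivative of the cut value with respect to $\theta_i$. It is a sum, over the nodes that flip coin $i$, of the probability of the node times a difference of two continuation values. Hence $|G_i|$ is at most the expected number of flips of coin $i$ in the cut tree. This gives the last two bounds. ∎

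**Lemma 2 (estimation of an angle).** *Let $w$ be the error of the empirical angle of coin $i$ after a fixed number $N\le3HK$ of flips. Then $\mathbb P(|w|>t)\le2e^{-Nt^2}$ for $t>0$, and $\mathbb P(|w|>r(N))\le2e^{-L}$. If $\tilde w$ denotes $w$ clipped to $[-r(N),r(N)]$, then*
$$|\sin2\phi_i\cdot\mathbb E\tilde w|\le2r(N)^2.$$

*Proof.* For $N=0$, use $|w|\le\pi/2$. Let $N\ge1$. By Jensen's inequality, the Kullback–Leibler divergence between coins of angles $\psi$ and $\phi_i$ is at least $-2\log\cos(\psi-\phi_i)\ge(\psi-\phi_i)^2$. The tail bounds then follow from Chernoff's bound and $Nr(N)^2\ge L$.

The frequency of heads is unbiased, so $|\mathbb E\sin^2(\phi_i+\tilde w)-\sin^2\phi_i|\le2e^{-L}\le r(N)^2$. Also,
$$|\sin^2(\phi_i+\tilde w)-\sin^2\phi_i-\tilde w\sin2\phi_i|\le\tilde w^2\le r(N)^2.$$
Combining the two proves the last claim. ∎

**Lemma 3 (robust counts).** *Consider a fixed number, at most $3K$, of episodes with adaptively chosen policies $\pi_k$. Let $N_k$ be the robust counts before episode $k$, and let $B\ge1$.*

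*(i) For any fixed set of $K'$ episodes,*
$$\mathbb E\sum_k\sqrt{\mathcal E^{\pi_k}\big(B/\sqrt{N_k+1}\big)}\le BL\sqrt{7DK'}.$$

*(ii) There is a deterministic integer vector $s\ge0$ with two properties. After $m$ episodes of $\mu$, each inequality $N_i\ge s_i$ fails with probability at most $e^{-L}$. For every $\pi\in\Pi$,*
$$\mathcal E^\pi\big(B/\sqrt{s+1}\big)\le8B^2LCD/m.$$

*(iii) Suppose each $\pi_k$ is played a second time, independently. With probability at least $1-6HKe^{-L}$, the second plays contain at least $N_i$ flips of coin $i$, where $N_i$ is its final robust count in the first plays.*

*Proof.* (i) Fix $i$, and group the episodes according to the integer $l$ such that $2^l\le N_{k,i}+1<2^{l+1}$. Before the last episode of a group, the sum of the $c_{k,i}\wedge2^{l+1}$ is less than $3L2^{l+1}$. So the group contributes at most $6L+1$ to $\sum_k1\wedge\frac{c_{k,i}}{N_{k,i}+1}$. There are at most $L$ groups. Summing over $i$ and taking expectations gives
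$$\mathbb E\sum_k\mathcal E^{\pi_k}\big(B/\sqrt{N_k+1}\big)\le7B^2L^2D.$$
Conclude by the Cauchy–Schwarz inequality.

(ii) Let $s_i$ be the largest integer such that $m\,\mathbb E^\mu[c_i\wedge s_i]\ge8Ls_i$. If $s_i\ge1$, the multiplicative Chernoff bound for the variables $(c_i\wedge s_i)/s_i$ gives the first property. By (1) and the maximality of $s_i$,
$$\mathcal E^\pi\big(B/\sqrt{s+1}\big)\le B^2\sum_i\frac{\mathbb E^\pi[c_i\wedge(s_i+1)]}{s_i+1}\le\frac{8B^2LCD}{m}.$$

(iii) Fix an integer $l\in[1,3HK]$. Let $X_k$ and $X_k'$ be the values of $(c_i\wedge l)/l$ in the two plays of $\pi_k$. Given the past and $\pi_k$, they are independent with a common mean $p$. The conditional mean of $(3/2)^{X_k}2^{-X_k'}$ is thus at most $(1+p/2)(1-p/2)\le1$. Markov's inequality for the product gives
$$\mathbb P\Big(\sum_kX_k\ge3L,\ \sum_kX_k'<1\Big)\le2(2/3)^{3L}\le2e^{-L}.$$
Take a union bound over $l$. ∎

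### A.2 Analysis of Anchored-PSRL

We may assume $K\ge\max\{2,CD\}$, since the bound is otherwise trivial. Then $m\le K$. Let $J=\lceil\log_2K\rceil$ and run phases $0,\dots,J$ to completion, which can only add regret. Each phase has at most $3K$ rounds.

**Linearization.** With $s$ from Lemma 3(ii), set
$$B=24L,\qquad b=B/\sqrt{s+1},\qquad\varepsilon=8B^2LCD/m.$$
Let $g^\pi$ be the vector given by Lemma 1 for this $b$. Let $g^*$ be that of an optimal policy, and let $\Delta^\pi=V^*(\theta)-V^\pi(\theta)$. Define
$$f(u)=\max_{\pi\in\Pi}\big\{\langle g^\pi-g^*,u\rangle-\Delta^\pi\big\}.$$
This function is deterministic, convex and nonnegative, and $f(0)=0$.

**The error of the anchor.** In each phase, let the second plays read the flips of each coin from a fresh infinite i.i.d. stack. The policies and robust counts of this phase depend only on its anchor, its Gaussian vectors and its first plays. They are therefore independent of its stacks.

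Let $N^-$ be the final counts of phase $j-1$. For each $i$, consider the error of the empirical angle of the first $N_i^-$ entries of stack $i$ of that phase. Clip it at $r(N_i^-)$, and write the result as $w_{j,i}+\nu_{j,i}$, where $\nu_{j,i}$ is its conditional mean given the counts.

Given all the counts of phase $j-1$, the coordinates of $w_j$ are independent and centered. Moreover, using Lemma 2,
$$|w_j|\le2r(N^-),\qquad|\nu_j\circ\sin2\phi|\le2r(N^-)^2. \tag{6}$$

**One round.** Consider a sampling round $k$ of phase $j$, with noise $\xi_k=11\,r(N_k)\circ Z_k$ and policy $\pi_k$. Define
$$R_k=\max_{\pi\in\Pi}\big|V^\pi[\hat\phi_j+\xi_k]-V^\pi[\phi]-\langle g^\pi,w_j+\xi_k\rangle\big|,$$
$$\zeta_k=\langle g^{\pi_k}-g^*,\xi_k\rangle+2R_k+1/K .$$
The guarantee of the planner, and then the definition of $f(2w_j)$, give
$$f(w_j+\xi_k)\le\langle g^{\pi_k}-g^*,w_j\rangle-\Delta^{\pi_k}+\zeta_k\le\tfrac12f(2w_j)-\tfrac12\Delta^{\pi_k}+\zeta_k.$$
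By convexity and $f(0)=0$, we also have $2f(\xi_k/2)\le f(w_j+\xi_k)+\frac12f(-2w_j)$. Set $e_j=\frac12\mathbb E[f(2w_j)+f(-2w_j)]$. Then
$$2\,\mathbb Ef(\xi_k/2)+\tfrac12\mathbb E\Delta^{\pi_k}\le e_j+\mathbb E\zeta_k. \tag{7}$$

**The next anchor is dominated by the noise.** We claim that, for every sampling round $k$ of phase $j$,
$$e_{j+1}\le\mathbb Ef(\xi_k/2). \tag{8}$$
Condition on all the counts of phase $j$. Since counts are nondecreasing, (6) shows that the coordinates of $\pm2w_{j+1}$ are independent, centered and bounded by
$$4r(N_k)\le\alpha:=5.5\sqrt{2/\pi}\;r(N_k).$$
Replacing one such coordinate by $\pm\alpha_i$ with a fair sign can only increase the mean of a convex function. Do this for every coordinate.

Now let $Z'$ be an independent standard Gaussian vector. The vector $\alpha\circ\mathrm{sign}(Z')$ is the conditional mean of $5.5\,r(N_k)\circ Z'$ given the counts and the signs. Jensen's inequality therefore gives $e_{j+1}\le\mathbb Ef(5.5\,r(N_k)\circ Z')$. This is the right side of (8), because $Z_k$ is independent of $N_k$.

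Insert (8) in (7) and sum over the $2^j$ sampling rounds of each phase. The terms $2^{j+1}e_{j+1}-2^je_j$ telescope, so
$$\tfrac12\sum_k\mathbb E\Delta^{\pi_k}\le2e_1+\sum_k\mathbb E\zeta_k. \tag{9}$$

**The remaining terms.** For a sampling round $k$ of phase $j$, consider the event that:

- the counts are at least $s$ after step 1 of phases $j-1$ and $j$;
- the second plays of phase $j-1$ contain enough flips of every coin;
- no error was clipped in the definition of $w_j$;
- $\|Z_k\|_\infty\le\sqrt{2L}$.

By Lemmas 2 and 3, it fails with probability at most $12DHKe^{-L}$. On this event, $\hat\phi_j-\phi=w_j+\nu_j$, and
$$|\hat\phi_j-\phi|+|\xi_k|\le b,\qquad|\xi_k|\le B/\sqrt{N_k+1}.$$
Also, (6) and Lemma 1 give $|\langle g^\pi,\nu_j\rangle|\le\mathcal E^\pi(b)\le\min\{1,\varepsilon\}$ for all $\pi$. Lemma 1 then yields
$$R_k\le24\varepsilon,\qquad\langle g^{\pi_k},\xi_k\rangle\le\sqrt{\mathcal E^{\pi_k}\big(B/\sqrt{N_k+1}\big)},\qquad f(\pm2w_j)\le8.$$

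Since $\|g^\pi\|_1\le H$, each of these three variables has $L^2$ norm $O(H\sqrt{LD})$. By the Cauchy–Schwarz inequality, the failure event contributes $O(1/K)$ to their means. Furthermore $\mathbb E\langle g^*,\xi_k\rangle=0$.

Thus $e_1=O(1)$. Applying Lemma 3(i) in each phase gives
$$\sum_k\mathbb E\zeta_k\le O\big(L^2\sqrt{DK}+K\varepsilon+1\big).$$
Each round has two episodes, and the exploration rounds cost at most $2m(J+1)$. By (9),
$$\mathbb E[\mathrm{Reg}]=O\big(Lm+L^2\sqrt{DK}+L^3CDK/m\big)=O\big(L^3\sqrt{CDK}\big).\qquad∎$$

### A.3 Analysis of Hadamard-OFU

We may assume $m<K$. Ordinary counts dominate robust counts. By Lemmas 2 and 3(ii) and a union bound, the following holds outside an event of probability at most $1/(4K)$: we have $|\hat\phi_k-\phi|\le r_k$ for all $k$, and $\bar N_k\ge s$ for all $k>m$. The exceptional event contributes at most $1$ to $\mathbb E[\mathrm{Cert}]$, and we work outside it.

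Take $B=2\sqrt{2LD}$ and $b=B/\sqrt{s+1}$. Then $\mathcal E^\pi(b)\le\varepsilon_1$ for all $\pi$. For $k>m$, all queried angles and all angles in (3) are within $B/\sqrt{\bar N_k+1}\le b$ of $\phi$.

Fix a policy $\pi$, with vector $g$ from Lemma 1. By orthogonality of the columns, the average of $\langle h,g\circ r_k\rangle^2$ over the rows $h$ equals $\|g\circ r_k\|_2^2$. Hence some signed row $h$ satisfies
$$\langle g,\sqrt D\,h\circ r_k\rangle\ge\sqrt D\,\|g\circ r_k\|_2\ge\|g\circ r_k\|_1=\max_{|u|\le r_k}\langle g,u\rangle.$$
Using Lemma 1 twice, for all $|u|\le r_k$,
$$V^\pi[\hat\phi_k+u]\le V^\pi[\hat\phi_k+\sqrt D\,h\circ r_k]+46\varepsilon_1\le v+46\varepsilon_1.$$
This proves (2). By (4),
$$U_k-V^{\pi_k}(\theta)\le46\varepsilon_1+1/K+24\sqrt{\mathcal E^{\pi_k}\big(B/\sqrt{\bar N_k+1}\big)}.$$
Lemma 3(i) gives $\mathbb E[\mathrm{Cert}]=\tilde O(m+CD^2K/m+D\sqrt K)$, which is the stated bound.

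For the greedy variant, take $B=2\sqrt{2L}$. By (4) and Lemma 3(ii), every policy satisfies $|V^\pi(\theta')-V^\pi(\theta)|\le24\sqrt{\varepsilon_2}$ for all $\theta'\in\mathbb B_k$ and $k>m$. This gives (2) and $\mathbb E[\mathrm{Cert}]\le m+72K\sqrt{\varepsilon_2}+2$. ∎

### A.4 The Two Reference Rates

Exact optimism maximizes $V^\pi(\theta')$ over $\pi\in\Pi$ and $\theta'\in\mathbb B_k$, and takes the maximum as $U_k$. When $\theta\in\mathbb B_k$, inequality (4) bounds $U_k-V^{\pi_k}(\theta)$ by $24\sqrt{\mathcal E^{\pi_k}(2r_k)}$. By Lemma 3(i), the expected sum is $\tilde O(\sqrt{DK})$.

For PSRL, the sampled model $\theta_k$ and the true model have the same law given the past [17, 20]. So $\mathbb EV^*(\theta)=\mathbb EV^*(\theta_k)$, and both models lie in $\mathbb B_k$ with probability at least $1-1/K$. The same computation bounds the Bayesian regret. Neither argument uses (1).

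## B Proof of Theorem 2

In this appendix and the next, a model is written $x=2\theta-1\in[-1,1]^D$. Inner products are normalized: $\langle x,x'\rangle=\frac1D\sum_ix_ix_i'$ and $\|x\|^2=\langle x,x\rangle$.

### B.1 The Hard Problems

Fix $z\in\{\pm1\}^D$ and $\gamma,\lambda\in(0,1]$. The problem has three policies.

- The *safe* policy flips no coin and returns $1/2$.
- The exploration policy $\mu$ returns $0$. With probability $1/C$, it picks a uniform coin and flips it twice.
- The *key* policy picks a uniform coin $i$ and flips it twice. With outcomes $X,X'\in\{\pm1\}$, it returns $\frac12+\frac18(2\gamma z_iX-XX'-\lambda)\in[0,1]$.

Condition (1) holds for every model. The value of the key policy is
$$V^{\rm key}(x)=\tfrac12+\tfrac18\big(2\gamma\langle z,x\rangle-\|x\|^2-\lambda\big). \tag{10}$$

The planner returns the key policy if this value exceeds $1/2$, and we call such a query a *hit*. Otherwise it returns the safe policy. Since $\|x\|^2+\lambda\ge2\sqrt\lambda\|x\|$, a hit requires
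$$x\ne0\quad\text{and}\quad\langle z,x\rangle\ge\frac{\sqrt\lambda}{\gamma}\|x\|. \tag{11}$$
For a fixed $x$ and a uniform $z$, Hoeffding's inequality gives
$$\mathbb P(x\text{ is a hit})\le\exp\big(-\lambda D/(2\gamma^2)\big). \tag{12}$$

The *blind run* is the run of the algorithm, with the same randomness, when every call is answered by the safe policy and the value $1/2$. It coincides with the true run until the first hit.

Let $\sigma$ be uniform on $\{\pm1\}^D$, and let the true model be $\delta\sigma$, where $0<\delta\le1$. Set $m=\lfloor CD/(640\delta^2)\rfloor$. Playing $\mu$ more than $m$ times costs a regret of at least
$$(m+1)/2\ge CD/(1280\delta^2). \tag{13}$$
Let $\omega$ consist of the learner's random bits and of the outcomes of the first $m$ plays of $\mu$, drawn in advance. Let $\mathbb P_0$ be the law of $(\sigma,\omega)$ when the coins are fair instead.

**Lemma 4.** *If an event $A$ is determined by $(\sigma,\omega)$ and $\mathbb P_0(A)\le e^{-D/32}$, then $\mathbb P(A)\le1/5$.*

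*Proof.* Each flip contributes at most $\delta^2$ to the divergence, so $\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le2m\delta^2/C\le D/320$. The data processing inequality gives
$$\mathbb P(A)\le\frac{D/320+\log2}{D/32}\le\frac15.\qquad∎$$

We bound the regret on average over $z$ and $\sigma$. The bounds then hold for some fixed choice of both.

### B.2 Arbitrary Algorithms

Take $z=\sigma$, $\gamma=\delta$ and $\lambda=3\delta^2/4$. In the true model, the key policy has value $1/2+\delta^2/32$.

Let $A$ be the event that the blind run makes a query that is a hit before its $(m+1)$th play of $\mu$. Under $\mathbb P_0$, these queries are independent of $z$. By (12), $\mathbb P_0(A)\le Te^{-3D/8}\le e^{-D/32}$, so $\mathbb P(A)\le1/5$.

Outside $A$, the learner either plays $\mu$ more than $m$ times or never obtains the key policy. By (13),
$$\mathbb E[\mathrm{Reg}]\ge\frac45\min\Big\{\frac{CD}{1280\delta^2},\frac{K\delta^2}{32}\Big\}.$$
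The choice $\delta^2=\min\{1,\sqrt{CD/K}\}$ proves (a).

### B.3 Optimistic Algorithms

Now take $z$ uniform and *independent* of $\sigma$. Let $\delta\le1/4$, $\gamma=\min\{1,\kappa\delta\}$ and $\lambda=\gamma\delta/4$. Since $\gamma\ge4\delta$, equation (10) shows that, for $\sigma'\in\{\pm1\}^D$,
$$\langle z,\sigma'\rangle\ge1/2\quad\Longrightarrow\quad V^{\rm key}(\delta\sigma')\ge\tfrac12+\gamma\delta/16. \tag{14}$$

**Lemma 5.** *With probability at least $2/5$, property (2) holds, there is no hit, and one of the following is true:*

*(I) $\mu$ is played more than $m$ times;*

*(II) $U_k\ge1/2+\gamma\delta/16$ for every $k$.*

*Proof.* The blind run is independent of $z$. By (12), the probability of a hit is at most $Te^{-D/(8\kappa)}=1/10$.

If the blind run plays $\mu$ at most $m$ times, use its confidence sets to define
$$W=\{\sigma'\in\{\pm1\}^D:\ \delta\sigma'\in\mathbb M_k\text{ for all }k\}.$$
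Otherwise let $W$ be the whole cube. The set $W$ is a function of $\omega$. Call it *small* if $|W|\le2^De^{-D/32}$.

Under $\mathbb P_0$, the vector $\sigma$ is independent of $W$. So the event "$\sigma\in W$ and $W$ is small" has $\mathbb P_0$-probability at most $e^{-D/32}$. By Lemma 4, its probability is at most $1/5$.

Suppose that $W$ is not small, and let $d$ be the Hamming distance from $z$ to $W$. Given $W$, the vector $z$ is uniform. McDiarmid's inequality gives
$$e^{-D/32}\le\mathbb P(d=0)\le e^{-2(\mathbb Ed)^2/D},$$
so $\mathbb Ed\le D/8$. A second application gives $\mathbb P(d>D/4)\le e^{-D/32}\le e^{-8}$.

Exclude these three events and the failure of (2). The remaining probability is at least $1-\frac1{10}-\frac15-e^{-8}-\frac14>\frac25$, and there the true run equals the blind run.

If (I) is false, then (2) gives $\sigma\in W$. Hence $W$ is not small, and it contains some $\sigma'$ with $\langle z,\sigma'\rangle\ge1/2$. The model $\delta\sigma'$ lies in every $\mathbb M_k$, so (2) and (14) give (II). ∎

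On the event of Lemma 5, every policy played has value at most $1/2$, and every $U_k$ is at least $1/2$. Therefore
$$\mathbb E[\mathrm{Cert}]\ge\frac25\min\Big\{\frac{CD}{1280\delta^2},\ \frac{K\delta}{16},\ \frac{K\kappa\delta^2}{16}\Big\}.$$
Part (b) follows by taking
$$\delta=\min\Big\{\tfrac14,\ \max\big\{(CD/K)^{1/3},(CD/(\kappa K))^{1/4}\big\}\Big\}.$$

For (c), take $\delta=\max\{32\eta,\sqrt{32\eta/\kappa}\}\le1/4$, so that $\gamma\delta/16\ge2\eta$. In case (II), an algorithm with slack $\eta$ never plays the safe policy, and its regret is at least $K/2$. In case (I), its regret is at least (13). This proves (c). An algorithm with zero slack has slack $\eta$ for every $\eta>0$, which gives the last statement. ∎

## C Proof of Theorem 3

### C.1 The Problems and Their Planner

An instance consists of a 3-CNF formula with $\ell\ge2$ variables, a power of two $q\ge\ell$ written in unary, and rationals $\gamma,\lambda\in(0,1]$ with $\lambda\ge4\gamma^2\ell/q$. There are $D=q^2$ coins, indexed by $(s,t)\in\mathbb F_q^2$.

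For an assignment $y\in\{0,1\}^\ell$, let $p_y(X)=\sum_jy_jX^{j-1}$ and
$$z^y_{s,t}=(-1)^{\mathrm{Tr}(t\,p_y(s))},$$
where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. This is the concatenation of a Reed–Solomon code with a Hadamard code.

The policies are the safe policy, the policy $\mu$ of Appendix B with $C=1$, and one policy $\pi_y$ for each assignment. If $y$ satisfies the formula, $\pi_y$ is the key policy for $z^y$. Otherwise it flips no coin and returns $0$.

The planner decodes as in [12]. It uses the weighted reconstruction theorem of [11]:

> Given nonnegative integer weights $w'$ on $\mathbb F_q^2$, one can list, in time polynomial in $q$ and $\sum w'$, all polynomials $p$ of degree at most $d$ such that $\sum_sw'(s,p(s))>\sqrt d\,|w'|_2$.

Here $|\cdot|_2$ is the unnormalized Euclidean norm.

For $x=0$ the safe policy is optimal. Given a rational model $x\ne0$, set
$$w(s,v)=\frac1q\sum_tx_{s,t}(-1)^{\mathrm{Tr}(tv)}.$$
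Then $\sum_sw(s,p_y(s))=q\langle z^y,x\rangle$, and Parseval's identity gives $|w|_2^2=q\|x\|^2$. By (11), any $\pi_y$ that beats the safe policy satisfies
$$\sum_sw(s,p_y(s))\ge2\sqrt\ell\,|w|_2.$$

Rescale $w$ so that its largest absolute entry is $q$, and let $w'=\lfloor w^+\rfloor$. Replacing $w$ by $w'$ lowers the sum by at most $q\le|w|_2$. The sum therefore still exceeds $\sqrt{\ell-1}\,|w'|_2$, and $p_y$ is in the list for $d=\ell-1$.

The planner tests the listed assignments, evaluates (10), and returns the best policy among them and the safe one. It is exact and runs in polynomial time. For Anchored-PSRL, rounding the queries to rationals is absorbed by the tolerance $1/K$ of Section 2.2.

### C.2 The Reduction

We may assume that $a$ is an integer and $\epsilon\le1/2$. Given a formula with $\ell$ large, let $q$ be the least power of two above $\ell^{1/\epsilon}$, and let $\kappa=q/(16\ell)\ge4$. For a number $\delta\le1/D$ chosen below, set
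$$\gamma=\kappa\delta,\qquad\lambda=\gamma\delta/4=4\gamma^2\ell/q,\qquad m=\lfloor D/(40\delta^2)\rfloor.$$
Simulate the algorithm on this instance with fair coins. With probability at least $2/3$, the following three properties hold.

- Property (2) holds.
- Every empirical angle based on $N\le2K$ flips is within $r(N)/2$ of $\pi/4$. By Lemma 2, this fails with probability at most $4DKe^{-L/4}<0.03$.
- The first $m$ plays of $\mu$ flip each coin at most $1/\delta^2$ times. By Chernoff's bound, this fails with probability at most $D\,2^{-1/(2\delta^2)}<0.01$.

Assume these properties. Suppose that some $y$ satisfies the formula, that no satisfying assignment is played, and that $\mu$ is played at most $m$ times. Then $r_k/2\ge\delta$ throughout. The angles of the model $\delta z^y$ are within $\delta$ of $\pi/4$, so this model lies in every $\mathbb B_k$. By (2) and (14), $U_k\ge1/2+\gamma\delta/16$ for all $k$.

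Consequently, for a satisfiable formula, with probability at least $2/3$, either a satisfying assignment is played, or (2) holds together with one of the alternatives (I) and (II) of Lemma 5, for the present $m$.

**Guarantee (a).** Take $\delta=D^{-a-1}$, $K=\lceil D/(\kappa\delta^4)\rceil$ and $X=D/\delta^2$. Accept if a satisfying assignment is played or if $\mathrm{Cert}\ge X/80$. The simulator can compute $\mathrm{Cert}$. Both (I) and (II) imply $\mathrm{Cert}\ge X/80$, so a satisfiable formula is accepted with probability at least $2/3$.

On the other hand,
$$D^{3/4-\epsilon}\sqrt K\le X\sqrt{32\ell}\,q^{-2\epsilon}\le6Xq^{-\epsilon}.$$
Since $K$ is polynomial in $q$, guarantee (a) gives $\mathbb E[\mathrm{Cert}]=o(X)$. By Markov's inequality, an unsatisfiable formula is accepted with probability $o(1)$.

**Guarantee (b).** Take $K=D^{\lceil(a+1)/\epsilon\rceil}$ and $\delta=1/K$. Then $m\ge K$, so (I) is impossible. Accept if a satisfying assignment is played or if the safe policy is never played.

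With zero slack, (II) forbids the safe policy. So a satisfiable formula is accepted with probability at least $2/3$. For an unsatisfiable formula, acceptance means a regret of $K/2$. Under guarantee (b), this has probability at most $2/D$.

In both cases the simulation takes polynomial time, and 3-SAT belongs to BPP. ∎

## D Proof of Theorem 4

We reduce from minimum vertex cover. Given a graph with $n$ vertices and edge set $E$, create one arm per vertex and one extra arm. Each arm has the following states.

| State | Reward | Next state |
|---|---|---|
| $\mathsf O$ | $0$ | $\mathsf O$ |
| $\mathsf S$ | $1/2$ | $\mathsf S$ |
| $\mathsf Z$ | $7/8$ | $\mathsf Z$ |
| $\mathsf Y$ | $1$ | $\mathsf S$ |
| $\mathsf E$ | $0$ | $\mathsf X$ |
| $\mathsf X$ | $7/8$ | uncertain |

The row of $\mathsf X$ ranges over the $\ell_1$ ball of radius $1/2$ around the point mass at $\mathsf S$. Equivalently, $Q^a(\mathsf X,\mathsf S)\ge3/4$. Let $t_a=4Q^a(\mathsf X,\mathsf Z)\in[0,1]$.

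The distribution $\rho$ is proportional to the following weights. Arms that are not mentioned start in $\mathsf O$.

- For each edge $\{a,b\}$, weight $2$ on the state where arms $a$ and $b$ are in $\mathsf E$.
- For each vertex $a$, weight $1$ on the state where arm $a$ is in $\mathsf X$ and the extra arm is in $\mathsf Z$.

We multiply all values by $1-\beta=1/2$. Consider one arm together with an arm of constant reward $\lambda$. Its optimal value is bounded by any function $h\ge\lambda$ such that $h\ge\frac12(\text{reward}+Q^ah)$.

**Vertex states.** For $\lambda=7/8$, one such function equals $15/16$ on $\mathsf X$ and $\mathsf Y$, and $7/8$ elsewhere. One more Bellman step at $\mathsf X$ bounds the value of the state of vertex $a$ by
$$\frac78+\frac{1-t_a}{128}. \tag{15}$$

**Edge states.** Suppose that arm $a$ is activated first in the state of the edge $\{a,b\}$. The reward is $0$ and arm $a$ moves to $\mathsf X$. To bound the continuation value, add an arm of constant reward $1/2$. The Gittins indices of $\mathsf E$ and $\mathsf O$ are at most $1/2$. By Gittins' theorem [9], only arm $a$ and the added arm then need to be used.

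For $\lambda=1/2$, we can take $h$ equal to $7/8$ on $\mathsf Z$, to $3/4$ on $\mathsf X$ and $\mathsf Y$, and to $1/2$ elsewhere. One more Bellman step at $\mathsf X$ bounds the value of the edge state by
$$\frac14\Big(\frac78+\frac34\cdot\frac12+\frac{1-t_a}4\cdot\frac34+\frac{t_a}4\cdot\frac78\Big)=\frac{23}{64}+\frac{t_a}{128}. \tag{16}$$

Both bounds are attained when $Q^a(\mathsf X,\mathsf Y)=(1-t_a)/4$. For (16), play arm $a$ forever. For (15), play arm $a$ while it is in $\mathsf X$ or $\mathsf Y$, and then the extra arm.

**Conclusion.** A maximizing policy is optimal for its maximizing model from every state in the support of $\rho$. So it starts each edge state $e$ by activating an endpoint $a(e)$. These endpoints form a vertex cover $A$.

By (15) and (16), the best value compatible with these first choices is a fixed increasing affine function of
$$\max_{t\in[0,1]^n}\Big\{2\sum_{e\in E}t_{a(e)}+\sum_a(1-t_a)\Big\}=2|E|+n-|A|.$$
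Every minimum vertex cover arises from some choice of endpoints. Hence the first choices of a maximizing policy form a minimum vertex cover. ∎
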